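# Width Buys Byzantine Tolerance: The Optimal Error of Gaussian Regression under Generalized Byzantine Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized Byzantine model, an attacker replaces $q$ of the $n$ values of each gradient coordinate in every round. We study how accurately *any* server algorithm can learn a linear regression with standard Gaussian inputs when the workers send gradients of fresh batches. The answer depends on the width of the network being trained. For input dimension $d$, batch size $b$, first-layer width $k$ and $T$ rounds, let
$$\Gamma=\frac qn\sqrt{\frac{d}{b\,\min\{d,\;k+\log(dT)\}}},$$
and assume $q\ge 6\log(100dT)$. If $\Gamma$ exceeds a large constant, no architecture and no algorithm improves on the zero estimate in the worst case, even without label noise. If $\Gamma$ and $q/n$ are below a small constant, $k\ge2$, and $T$ exceeds a fixed polynomial, the optimal error at noise level $\sigma>0$ is $\Theta(\min\{R,\sigma\Gamma\})$, where $R$ bounds the norm of the target.

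## 1 Introduction

In parameter-server training, $n$ workers compute gradients and a server combines them. Stack the gradients as the rows of a matrix. A classic Byzantine attacker replaces $q$ rows (Blanchard et al., 2017). Xie, Koyejo and Gupta (2018) introduced a generalized attacker who replaces $q$ entries of every column, so that possibly no row survives intact. They asked which rules, under which conditions, still lead SGD to a good solution. For coordinate-wise medians they gave a sufficient condition: the true gradient is large compared with the total noise of all coordinates.

Guarantees for one rule, and attacks on one rule (Xie et al., 2019), leave that question open, because a server can do much more than aggregate. It can remember every round, choose where gradients are evaluated, and test the relations that backpropagation creates among the coordinates of a gradient. It can also train a larger network than the task requires. Can any of this remove the dimension from the error?

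We answer this for Gaussian linear regression with fresh batches. Width helps, additional rounds help only through their logarithm, and depth beyond two layers is not needed. Write $\varepsilon=q/n$. All our lower bounds assume $q\ge6\log(100dT)$. The contributions are as follows.

- **The optimal error.** We prove a lower bound for every architecture and every adaptive server. A two-layer linear network matches it up to a constant when $\varepsilon$ and $\Gamma$ are small, $k\ge2$, and $T$ is at least polynomial (Theorem 1). Server computation is unrestricted in this statement.
- **An exponential separation.** If $bk\le c\varepsilon^2d$, the attacker can make training identical to fault-free training on random labels for $d^{-1}\exp(c\varepsilon^2d/b)$ rounds (Theorem 2). With small $\varepsilon$ and enough workers, classic failures allow the noiseless error to be halved in $O(1)$ rounds (Corollary 1).
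- **A geometric tool.** Changing one input feature normally changes the whole gradient, so our attack moves inputs along sparse vectors that the first layer cannot see. We show that every subspace of codimension $k$ splits into such pieces with bounded overlap and no logarithmic loss (Lemma 2).
- **A limit on checksums.** Up to a logarithmic factor, the noisy lower bound still holds when workers also use $K$ arbitrary bits computed from the batch, with $k+K$ in place of $k$ (Theorem 3).

## 2 Model

A sample is a pair $(a,y)$ with
$$a\sim\mathcal N(0,I_d),\qquad y=\langle\theta,a\rangle+\sigma\xi,\qquad \|\theta\|\le R,$$
where $\xi\sim\mathcal N(0,1)$ is independent of $a$. The server knows $R$ and $\sigma\ge0$. In each round, every worker draws a fresh batch $(A,y)\in\mathbb R^{b\times d}\times\mathbb R^b$. We write $A_j$ for column $j$ of $A$. The letters $c,C$ denote positive absolute constants that may change between statements.

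**Definition 1 (Width).** A model of width $k\ge1$ has parameters $x=(W,z)$, with $W\in\mathbb R^{k\times d}$, and a batch loss of the form $f(AW^\top,y,z)$.

The vector $z$ holds all other parameters. Its size is arbitrary, as are the depth, the activations and the loss. A linear model has width one. Our lower bounds use only the following consequence of the chain rule.

**Locality.** Each gradient coordinate is a function of $(x,AW^\top,y,A_j)$ for one index $j$ determined by that coordinate.

In round $t\le T$, the server broadcasts parameters $x^t$ and each worker sends its batch gradient. After $T$ rounds the server outputs $\hat\theta$. Both $x^t$ and $\hat\theta$ may be arbitrary randomized functions of everything received so far.

**Definition 2 (Failures).** In each round, a *generalized* attacker replaces at most $q$ of the $n$ values of each gradient coordinate, where $1\le q\le n$. A *classic* attacker replaces at most $q$ whole gradients. Either attacker knows $\theta$, the algorithm, and all past and present batches and messages. The affected workers may change between rounds.

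## 3 Byzantine Resilience

We measure resilience by the final accuracy of the best training procedure.

**Definition 3 (Optimal error).** Let $\mathcal E(k,T)$ be the infimum of all $\delta$ for which some width-$k$ model and some $T$-round algorithm achieve $\|\hat\theta-\theta\|\le\delta$ with probability at least $2/3$, for every $\theta$ and every generalized attacker.

The output $\hat\theta=0$ shows that $\mathcal E(k,T)\le R$. Put
$$m=\min\{d,\;k+\log(dT)\},\qquad \Gamma=\varepsilon\sqrt{\frac d{bm}}.$$
All theorems are proved in the appendix.

**Theorem 1.**

1. If $q\ge6\log(100dT)$, then $\mathcal E(k,T)\ge\min\{R,c\sigma\Gamma\}$.
2. If $q\ge6\log(100dT)$ and $\Gamma\ge C$, then $\mathcal E(k,T)=R$, even for $\sigma=0$.
3. If $k\ge2$, $\varepsilon\le c$, $\Gamma\le c$ and $T\ge(CdL/\varepsilon)^6$ for an integer $L\ge1$, then $\mathcal E(k,T)\le\max\{C\sigma\Gamma,\,2^{-L}R\}$.

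For $\sigma>0$, take $L=\lceil\log_2(2+R\sqrt b/(\sigma\varepsilon))\rceil$. Under the hypotheses of parts 1 and 3,
$$\mathcal E(k,T)=\Theta\left(\min\left\{R,\ \frac{\sigma\varepsilon}{\sqrt b}\sqrt{\frac d{\min\{d,\,k+\log(dT)\}}}\right\}\right).$$
The factor $\sigma\varepsilon/\sqrt b$ is the classic rate, and the square root after it is the price of generalized failures. With $T=e^{o(d)}$ rounds, that price is constant exactly when $k=\Omega(d)$.

The lower bounds follow from a statement that covers other labels as well. *Random labels* have the true marginal law but are independent of the inputs.

**Theorem 2 (Random-label attack).** There is an absolute constant $c_0>0$ with the following property. Let $u$ be uniform on the unit sphere and $\rho\in[0,1]$. Let $y$ be drawn from any fixed conditional law given
$$\zeta=\rho\langle u,a\rangle+\sqrt{1-\rho^2}\,\xi.$$
Suppose that $q\ge6\log(100dT)$ and $\rho\le c_0\Gamma$. Then, for every width-$k$ model and every algorithm, there is a generalized attack under which the server's entire view equals, with probability at least $0.95$, its view in a fault-free run on random labels. The latter view is independent of $u$.

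For example, if $\Gamma\ge1/c_0$ and $y=\operatorname{sign}\langle u,a\rangle$, any classifier output under this attack has expected accuracy at most $0.55$.

**Corollary 1.** Let $\sigma=0$, $\varepsilon\le c$ and $n\ge Cd/\varepsilon^2$. Under classic failures, a linear model reaches error $R/2$ in $O(1)$ rounds. Under generalized failures, if $bk\le c\varepsilon^2d$, then $\mathcal E(k,T)=R$ for all $T\le d^{-1}\exp(c\varepsilon^2d/b)$.

One might try to protect a narrow model with checksums. The next theorem bounds what they can achieve.

**Theorem 3 (Checksums).** Let each worker compute an arbitrary Borel digest $\Phi(x,A,y)\in\{0,1\}^K$. Allow any number of transmitted coordinates, each a function of $(x,AW^\top,y,\Phi,A_j)$ for one fixed $j$. Put $m'=\min\{d,k+K+\log(dT)\}$. If $q\ge6\log(100dT)$, the optimal error is at least
$$c\min\left\{R,\ \frac{\sigma\varepsilon}{\log(2d/m')}\sqrt{\frac d{bm'}}\right\}.$$

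## 4 Probe-based Aggregation

### 4.1 Probe Units

Consider the two-layer linear network with loss $\|AW^\top z-y\|^2/(2b)$. The server puts its current estimate $\hat\theta$ in the first row of $W$ and sets $z=(1,0,\dots,0)$. The other rows, called *probes*, do not affect the prediction. The derivative with respect to the output weight of a probe $v$ is
$$\langle G,v\rangle,\qquad\text{where }G=A^\top(A\hat\theta-y)/b.$$
Ordinary backpropagation therefore encodes the regression gradient $G$ with a linear code of the server's choice.

Let $U$ be a subspace with orthonormal basis $u_1,\dots,u_r$. There are three ways to read the workers' values $\langle G,v\rangle$ for $v\in U$.

**(a) Coded probes, if $k\ge2r$.** Use the probes $\sum_{i=1}^r l^{\,i-1}u_i$ for $l=1,\dots,2r-1$. Each worker then sends $2r-1$ values of a polynomial with coefficients $\langle G,u_i\rangle$. This Reed–Solomon code has distance $r$, so a worker with fewer than $r/2$ errors is decoded correctly. There are at most $q(2r-1)$ errors in these coordinates, so at most $4q$ workers are decoded wrongly. An undecodable word is read as zero. One round serves all $v\in U$.

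**(b) One probe, if $k\ge2$.** Use $v$ itself as the probe. Each direction takes its own round.

**(c) Classic failures.** With a linear model, all but $q$ workers deliver $G$ intact. One round serves all $v$.

In each case at most a $4\varepsilon$ fraction of the values for any $v$ is wrong.

### 4.2 Clipped Probe Descent

Fix integers $1\le r\le d$ and $L\ge1$. Put $\Gamma_r=\varepsilon\sqrt{d/(br)}$, $c_1=1/700$, $c_2=c_1/432$, and
$$N_{\rm step}=\lceil C(d/r+\log 2L)\rceil,\qquad N_{\rm rep}=\left\lceil \frac{C(r+\log 2dL)}{n\varepsilon^2}\right\rceil.$$

**Definition 4.** Start at $\hat\theta=0$. Run one stage for each $\Delta=R,R/2,\dots,R/2^{L-1}$, stopping as soon as $\Delta<\sigma\Gamma_r/c_2$. In a stage, set
$$\beta=\frac\Delta8\sqrt{\frac rd},\qquad \lambda=\frac{c_1\beta}3,\qquad M=\max\left\{\beta,\frac{\Delta+\sigma}{\sqrt b}\right\},$$
and repeat the following step $N_{\rm step}$ times.

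1. Draw a uniformly random $r$-dimensional subspace $U$. Take a $1/2$-net of its unit sphere with at most $5^r$ points.
2. For each net point $v$, collect the values $\langle G,v\rangle$ from $N_{\rm rep}$ rounds. Clip them to $[-M,M]$ and call their average the score of $v$.
3. If the best net point $v$ scores at least $2\lambda$, replace $\hat\theta$ by $\hat\theta-\lambda v$.

**Theorem 4.** If $\varepsilon\le c_2$ and $\Gamma_r\le c_2$, then with probability at least $4/5$ the output satisfies
$$\|\hat\theta-\theta\|\le\max\{\sigma\Gamma_r/c_2,\ 2^{-L}R\}.$$
The algorithm uses at most $T_0=LN_{\rm step}N_{\rm rep}$ rounds in modes (a) and (c), and at most $5^rT_0$ rounds in mode (b).

### 4.3 Time Complexity

The net search takes time exponential in $r$. In mode (a) it can be avoided at a cost that depends only on $\varepsilon$.

We use the following result of Diakonikolas, Kane and Pensia (2020). Suppose that $N$ i.i.d. samples in $\mathbb R^r$ have covariance at most $s^2I$, and a fraction $\varepsilon'\le c$ is replaced adversarially. Then a polynomial-time estimator finds the mean to within $Cs\big(\sqrt{\varepsilon'}+\sqrt{(r+\log(1/p))/N}\big)$ with probability $1-p$.

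With $e=\hat\theta-\theta$, the gradient $G$ has mean $e$ and covariance $((\|e\|^2+\sigma^2)I+ee^\top)/b$. Apply the estimator to the decoded projections onto $U$, obtaining $\hat g$, and score a unit vector $v\in U$ by $\langle\hat g,v\rangle$. Every score is within $C\sqrt\varepsilon(\Delta+\sigma)/\sqrt b$ of $\langle e,v\rangle$, and the best direction is $\hat g/\|\hat g\|$.

The proof of Theorem 4 then applies with $C\sqrt\varepsilon$ in place of $\varepsilon$ in $\Gamma_r$. With Berlekamp–Welch decoding, this version uses polynomially many real arithmetic operations.

## 5 Discussion

A linear model represents the target exactly. Nevertheless, when $\varepsilon^2d/b\gg\log d$ and $q$ is at least logarithmic, learning it in polynomially many rounds requires width $\Omega(\varepsilon^2d/b)$. The additional units serve as redundancy in the gradient.

The results have the following limits.

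- The lower bounds use isotropic Gaussian inputs and an omniscient attacker. They do not cover worker-side momentum or reuse of a batch.
- The upper bound chooses its probes deliberately. We make no claim about ordinary SGD on a randomly initialized wide network, and we report no experiments.
- We do not give a matching upper bound for $k=1$, for $\varepsilon$ near $1/2$, or in the window $c<\Gamma<C$, except where part 2 of Theorem 1 applies.

## 6 Related Works

For classic failures, Yin et al. (2018) analyze coordinate-wise rules and prove a lower bound of order $\varepsilon/\sqrt b$. Data and Diggavi (2020) use high-dimensional filtering inside SGD. Ruan et al. (2026) prove tight bounds for SGD with a general class of robust aggregators.

Liu et al. (2021) study mean estimation under coordinate-wise corruption. The closest work is that of Diakonikolas et al. (2025), who determine the optimal error of Gaussian regression when *raw samples* are corrupted coordinate-wise. They obtain the scale $\sigma\varepsilon\sqrt d$ and impossibility for $\varepsilon\ge7/\sqrt d$. We borrow two of their ideas: chaining one-dimensional Gaussian couplings, and sacrificing coordinates to handle noiseless labels. Our results go beyond theirs in three ways.

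- **Gradients.** Their coupling changes the pre-activations, and hence potentially every gradient coordinate. Ours preserves $k$ arbitrary linear measurements exactly, except with small probability.
- **Interaction.** Our server is adaptive, and we determine the value of up to exponentially many rounds.
- **Architecture.** We identify first-layer width as the quantity that interpolates between the coordinate-wise and classic rates.

Several other ingredients have precedents. Simulating a run that is independent of the target is standard for statistical queries (Kearns, 1998). Acharya et al. (2021) derive manipulation attacks from Hamming couplings and counter them with random compression. Abbe et al. (2021) use model parameters to pose queries through gradients. Chen et al. (2018) use codes over replicated gradients, whereas we replicate no data. Lemma 1 is a variant of volume-sampling identities (Dereziński and Warmuth, 2018). The proof of Theorem 3 uses the Maurey–Pisier interpolation (Pisier, 1986).

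## 7 Conclusion

For Gaussian regression with fresh batches, and under the conditions of Theorem 1, the single ratio $\Gamma$ governs generalized Byzantine tolerance. When it is large, training can be made to reveal nothing about the target's direction. When it is small, the optimal error is of order $\min\{R,\sigma\Gamma\}$. Whether a similar law holds for stateful workers remains open.

## 8 Appendix

We use two consequences of Laurent and Massart (2000, Lemma 1). For a standard Gaussian vector $g$ and $Q\succeq0$,
$$\Pr\big(g^\top Qg>2\operatorname{tr}Q+3t\|Q\|\big)\le e^{-t},\qquad \Pr(\chi^2_N<N/2)\le e^{-t}\ \text{ if }N\ge16t.\tag{1}$$

### 8.1 Sparse Resolutions of a Subspace

Fix $W\in\mathbb R^{k\times d}$. For $S\subseteq[d]$, let $V_S$ be the space of vectors in $\ker W$ supported in $S$, and let $\Pi_S$ be the orthogonal projector onto it. The number $\operatorname{cd}(S)=|S|-\dim V_S$ is the rank of the columns of $W$ in $S$. It is monotone in $S$ and at most $k$.

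**Lemma 1.** Let $N\subseteq[d]$ and $0<p\le1$. There are a random set $S\subseteq N$ and numbers $\tau_j\in[0,1]$ with $\sum_{j\in N}\tau_j\le k$ such that, for all $j\in N$ and $v\in V_N$,
$$p\le\pi_j:=\Pr(j\in S)\le p+\tau_j,\qquad \mathbb E\,\Pi_S=p\,\Pi_N,$$
$$\mathbb E\big[\mathbf 1_{j\in S}\|\Pi_Sv\|^2\big]\le p\,(\pi_j\|v\|^2+v_j^2).\tag{2}$$

*Proof.* Let $Y$ have $h=\operatorname{cd}(N)$ orthonormal rows in $\mathbb R^N$ and kernel $V_N$. Let $\tau_j$ be the squared norm of its $j$th column. Draw an $h$-element set $S^\circ$ with probability $\det(Y_{S^\circ})^2$, then add every other element independently with probability $p$. The Cauchy–Binet formula gives
$$\Pr(S)=p^{|S|-h}(1-p)^{|N|-|S|}\det(Y_SY_S^\top),\qquad \pi_j=p+(1-p)\tau_j.$$

For a unit vector $v\in V_N$, append the row $v^\top$ to $Y$. The rows remain orthonormal. The same construction now gives a distribution $\Pr'$ with marginals $\pi_j+(1-p)v_j^2$.

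The new row multiplies the Gram determinant on $S$ by the squared distance from $v_S$ to the row space of $Y_S$, which is $\|\Pi_Sv\|^2$. Hence
$$\Pr(S)\,\|\Pi_Sv\|^2=p\,{\Pr}'(S).$$
Summing over $S\ni j$ proves (2). Summing over all $S$ gives $\mathbb E\|\Pi_Sv\|^2=p$. Since $V_S\subseteq V_N$, this proves $\mathbb E\Pi_S=p\Pi_N$. ∎

A *resolution* of a matrix $F$ is a finite family $(\mu_\alpha,S_\alpha,B_\alpha)$ with
$$\mu_\alpha\ge0,\qquad \operatorname{range}B_\alpha\subseteq V_{S_\alpha},\qquad \sum_\alpha\mu_\alpha B_\alpha=F.$$
Let $P_\alpha$ be the orthogonal projector onto the range of $B_\alpha$. For each coordinate $j$, define
$$\ell_j=\sum_{\alpha:\,j\in S_\alpha}\mu_\alpha,\qquad Q_j=\sum_{\alpha:\,j\in S_\alpha}\mu_\alpha B_\alpha^\top B_\alpha,\qquad Q_j'=\sum_{\alpha:\,j\in S_\alpha}\mu_\alpha P_\alpha,$$
$$\operatorname{cost}_j=\ell_j+\|Q_j\|+(\operatorname{tr}Q_j+\operatorname{tr}Q'_j)/k.$$
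Note that $\|Q_j'\|\le\ell_j$. Costs are subadditive when families are joined, and they scale linearly when all $\mu_\alpha$ are multiplied by a common factor.

**Lemma 2.** The projector $\Pi_{[d]}$ onto $\ker W$ has a resolution with $\operatorname{cost}_j\le126$ for every $j$.

*Proof.* We first fix a probability vector $w$ on $[d]$ and achieve $\sum_jw_j\operatorname{cost}_j\le126$.

Relabel the coordinates so that $w_1\ge w_2\ge\cdots$. Let $J_0=[d]\cap[1,k]$, and let $J_l=[d]\cap(2^{l-1}k,2^lk]$ for $l\ge1$. Put $N_l=\bigcup_{i\ge l}J_i$ and $p_l=2^{-l}$. Only nonempty levels are used.

For $l\ge1$, the block $J_{l-1}$ has at least $2^{l-2}k$ elements. Therefore every $\tau\in[0,1]^{N_l}$ with sum at most $k$ satisfies
$$\sum_{j\in N_l}w_j\tau_j\le k\max_{j\in N_l}w_j\le4p_l\,w(J_{l-1})\le4p_l.\tag{3}$$
For $l=0$, the left side is at most $1\le4p_0$.

The spaces $V_{J_l}$ and $V_{N_{l+1}}$ are orthogonal subspaces of $V_{N_l}$. Thus
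$$F_l=\Pi_{N_l}-\Pi_{J_l}-\Pi_{N_{l+1}}$$
is an orthogonal projector. Its rank is $\operatorname{cd}(J_l)+\operatorname{cd}(N_{l+1})-\operatorname{cd}(N_l)\le k$. Telescoping gives $\Pi_{[d]}=\sum_l(\Pi_{J_l}+F_l)$. We resolve the two kinds of terms separately.

*The terms $\Pi_{J_l}$.* Apply Lemma 1 with $N=J_l$ and $p=p_l$. Take $\mu_S=\Pr(S)/p$ and $B_S=\Pi_S$. For $j\in J_l$ we have $\ell_j=\pi_j/p\ge1$ and $Q_j=Q'_j$. Summing (2) over an orthonormal basis of $V_{J_l}$ gives
$$\operatorname{tr}Q_j\le\pi_j|J_l|+1\le2k\ell_j.$$
So $\operatorname{cost}_j\le6\ell_j$. By (3), $\sum_jw_j\ell_j\le w(J_l)+4w(J_{l-1})$ for $l\ge1$. For $l=0$ this sum equals $w(J_0)$. Over all levels, the weighted cost is at most $30$.

*The terms $F=F_l$.* Apply Lemma 1 with $N=N_l$ and $p=p_l$. Take $\mu_S=\Pr(S)/\sqrt p$ and $B_S=\Pi_SF/\sqrt p$. This resolves $F$. For $j\in N_l$ we have $\ell_j=\pi_j/\sqrt p$ and $\operatorname{tr}Q_j'\le k\ell_j$. By (2), for every $g$,
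$$g^\top Q_jg\le p^{-1/2}\big(\pi_j\|Fg\|^2+(Fg)_j^2\big).$$
Both $\|Q_j\|$ and $\operatorname{tr}Q_j/k$ are therefore at most $p^{-1/2}(\pi_j+F_{jj})$, and
$$\operatorname{cost}_j\le p^{-1/2}(4\pi_j+2F_{jj}).$$
Applying (3) to $(\tau_j)$ and to $(F_{jj})$ bounds the weighted cost by $p^{-1/2}(20p+8p)=28\sqrt p$. The sum over all levels is less than $96$.

The total weighted cost is thus at most $126$. The construction depends on $w$ only through an ordering of $[d]$, so it produces finitely many resolutions. By the minimax theorem, some mixture of them has average cost at most $126$ at every coordinate. Join these resolutions, multiplying their $\mu_\alpha$ by the mixture weights. ∎

The mixture solves a finite matrix game, so it can be chosen measurably in $W$.

### 8.2 The Random-label Attack

**Lemma 3.** Let $X$ be Gaussian with covariance $\Sigma$, and let $v\in\operatorname{range}\Sigma$. There is a coupling of $X$ with a vector $X'$ distributed as $X+v$ such that $X'-X\in\mathbb Rv$ and $\Pr(X'\ne X)\le\|\Sigma^{-1/2}v\|/2$.

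*Proof.* Whiten $X$ on the range of $\Sigma$. Keep the component orthogonal to the whitened shift, and couple the remaining scalar maximally. The total variation distance between $\mathcal N(0,1)$ and $\mathcal N(t,1)$ is at most $|t|/2$. ∎

Write $u=g/\|g\|$ with $g\sim\mathcal N(0,I_d)$.

**Lemma 4.** Assume the setting of Theorem 2, with $c_0$ small enough. For every $W$ there is a set of *good* vectors $g$, of probability at least $1-1/(25T)$, with the following property. For good $g$, a true batch $(A,y)$ can be coupled with a standard Gaussian matrix $A'$ that is independent of $y$, so that
$$\Pr\big(AW^\top\ne A'W^\top\ \text{or}\ A_j\ne A'_j\big)\le\varepsilon/2\qquad\text{for every }j.\tag{4}$$

*Proof.* Let $\zeta\in\mathbb R^b$ collect the latent variables of the batch. Given $(\zeta,y)$, the matrix $A$ has mean $\rho\zeta u^\top$ and independent Gaussian rows with covariance $I-\rho^2uu^\top$.

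Draw an independent $\zeta'\sim\mathcal N(0,I_b)$. It suffices to shift the conditional mean by $\rho(\zeta'-\zeta)u^\top$. After averaging over $\zeta'$, the shifted matrix is standard Gaussian and independent of $(\zeta,y)$.

By a *move along $v$* we mean an application of Lemma 3 with the shift $\rho(\zeta'-\zeta)v^\top$. It alters only the columns in the support of $v$, and it preserves $AW^\top$ if $Wv=0$. Since $\mathbb E\|\zeta'-\zeta\|\le\sqrt{2b}$,
$$\Pr(\text{the move changes the matrix})\le\rho\sqrt b\,\|v\|\qquad\text{if }\rho^2\le\tfrac12\text{ or }v\perp u.\tag{5}$$

**Case 1: $m\ge d/80$.** Here $\rho\sqrt b\le9c_0\varepsilon\le\varepsilon/2$. A single move along $u$ proves (4) for every $g$.

In the remaining cases, $m=k+\log(dT)<d/80$. Take the resolution from Lemma 2 and append one exceptional piece,
$$\mu_0=1,\qquad S_0=[d],\qquad B_0=I-\Pi_{[d]}.$$
Now $\sum_\alpha\mu_\alpha B_\alpha=I$, and all costs are at most $130$. Put $v_\alpha=\mu_\alpha B_\alpha u$. These vectors sum to $u$, and $Wv_\alpha=0$ for $\alpha\ne0$.

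Let $t=\log(100dT)$, so that $t\le5m$. We require a good $g$ to satisfy
$$\|g\|^2\ge d/2,\qquad g^\top Q_jg\le Cm,\qquad g^\top Q'_jg\le Cm\quad\text{for all }j.\tag{6}$$
By (1), each of these $2d+1$ conditions fails with probability at most $e^{-t}$.

**Case 2: $\rho^2\le1/2$.** Move along every $v_\alpha$ in turn. Because $j\in S_0$, the event in (4) requires a change in some move with $j\in S_\alpha$. By Cauchy–Schwarz,
$$\sum_{\alpha:\,j\in S_\alpha}\|v_\alpha\|\le\frac{\sqrt{\ell_j\,g^\top Q_jg}}{\|g\|}\le C\sqrt{m/d}.$$
By (5), the probability in (4) is at most $C\rho\sqrt{bm/d}\le Cc_0\varepsilon\le\varepsilon/2$.

**Case 3: $\rho^2>1/2$.** The hypothesis now gives $bm\le2c_0^2\varepsilon^2d$, and this is all we use. The label also has a fixed conditional law given $\langle u,a\rangle$, so we may carry out the construction with $\rho=1$.

Fix $\lceil4/\varepsilon\rceil$ disjoint blocks of coordinates, each of size at least $81m$. This is possible for small $c_0$. Every block $\Lambda$ has $\dim V_\Lambda\ge80m$. We also require a good $g$ to satisfy $\|\Pi_\Lambda g\|^2\ge m$ for every block. This adds at most $d$ conditions, each failing with probability at most $e^{-t}$.

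Choose a block $\Lambda$ uniformly at random and set
$$h=\frac{\Pi_\Lambda u}{\|\Pi_\Lambda u\|^2},\qquad \tilde v_\alpha=v_\alpha-\langle v_\alpha,u\rangle h.$$
Then $h\in V_\Lambda$ and $\langle h,u\rangle=1$. Consequently $\tilde v_\alpha\perp u$ and $\sum_\alpha\tilde v_\alpha=u-h$. Move along every $\tilde v_\alpha$, and then add $(\zeta'-\zeta)h^\top$ deterministically. This realizes the required shift.

The event in (4) requires either $j\in\Lambda$ or a change in some move with $j\in S_\alpha$. We have
$$|\langle v_\alpha,u\rangle|\,\|h\|\le\|v_\alpha\|\,\frac{\|P_\alpha g\|}{\|\Pi_\Lambda g\|}\le\|v_\alpha\|\,\frac{\|P_\alpha g\|}{\sqrt m}.$$
Cauchy–Schwarz and (6) give
$$\sum_{\alpha:\,j\in S_\alpha}\|\tilde v_\alpha\|\le\frac{\sqrt{g^\top Q_jg}}{\|g\|}\left(\sqrt{\ell_j}+\sqrt{g^\top Q_j'g/m}\right)\le C\sqrt{m/d}.$$
The probability in (4) is therefore at most $\varepsilon/4+C\sqrt{bm/d}\le\varepsilon/2$.

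In all cases, $g$ fails to be good with probability at most $4de^{-t}=1/(25T)$. ∎

**Proof of Theorem 2.** Define an ideal run that ignores the attacker's budget. In each round, independently for each worker, draw $A'$ from the coupling of Lemma 4 and send the gradient of $(A',y)$. If $g$ is not good for the current $W$, draw $A'$ as an independent standard Gaussian matrix instead.

Given $g$ and the past, the substituted batches are always i.i.d. batches with random labels. Their law does not depend on $g$. Hence the server's ideal view, including every broadcast $W^t$, is independent of $g$. By a union bound, $g$ is good for all $T$ broadcasts except with probability $0.04$.

Consider a round in which $g$ is good. For each $j$, the number of workers for which the event in (4) occurs is dominated by a binomial variable with mean $q/2$. It exceeds $q$ with probability at most $e^{-q/6}$. Over all $j$ and all rounds, these probabilities sum to at most $dTe^{-q/6}\le0.01$. When no count exceeds $q$, locality shows that at most $q$ values of each gradient coordinate have changed.

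The real attacker follows the ideal run until doing so would exceed the budget, and then stops attacking. The two runs agree with probability at least $0.95$. ∎

### 8.3 Clipped Probe Descent

Let $e=\hat\theta-\theta$ and $\nu^2=\|e\|^2+\sigma^2$. For a unit vector $v$, let $\Psi(v)$ be the expectation of $\langle G,v\rangle$ clipped to $[-M,M]$.

**Lemma 5.** Let $M\ge\nu/\sqrt b$ and $\mu=\langle e,v\rangle$. Then $\Psi(v)\le\max\{\mu,0\}$. If $\mu\ge0$, then $\Psi(v)\ge c_1\min\{\mu,M\}$.

*Proof.* Conditioning on the residual $A\hat\theta-y$ shows that $\langle G,v\rangle$ has the law of
$$\mu X+\sqrt{(\nu^2-\mu^2)X/b}\;Z,$$
where $X\sim\chi_b^2/b$ and $Z\sim\mathcal N(0,1)$ are independent. Given $X$, let $\psi(t)$ be the expected clipped value of $t$ plus the Gaussian term. This function is odd, nondecreasing and $1$-Lipschitz. Since $\Psi(v)=\mathbb E\psi(\mu X)$ and $\mathbb EX=1$, the upper bound follows.

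Since $\mathbb EX^2\le3$, the Paley–Zygmund and Markov inequalities give $\Pr(1/2\le X\le24)\ge1/24$. On this event the Gaussian term has standard deviation at most $5M$. For $0\le t<M$ we then have $\psi'(t)\ge\Pr(0\le Z\le1/5)\ge0.07$. Thus, for $\mu\ge0$,
$$\Psi(v)\ge\frac{0.07}{24}\min\{\mu/2,M\}\ge c_1\min\{\mu,M\}.\qquad∎$$

**Proof of Theorem 4.** Given the past, the $nN_{\rm rep}$ clean values behind a score are i.i.d. There are at most $LN_{\rm step}5^r$ scores. By Hoeffding's inequality, with probability at least $0.9$, every clean clipped average is within $\varepsilon M$ of its expectation $\Psi(v)$. Wrong values change a score by at most $8\varepsilon M$.

In every executed stage, $\Gamma_r(\Delta+\sigma)\le2c_2\Delta$. Therefore
$$\frac{9\varepsilon(\Delta+\sigma)}{\sqrt b}\le18c_2\Delta\sqrt{r/d}=\lambda.$$
Also $9\varepsilon\beta\le\lambda$. So every score is within $\lambda$ of $\Psi(v)$.

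Call a step *lucky* if the projection of $e$ onto $U$ has norm at least $\frac12\sqrt{r/d}\,\|e\|$. The squared projection of a unit vector has mean $r/d$ and second moment at most $3r^2/d^2$. By Paley–Zygmund, each step is lucky with conditional probability at least $3/16$. Since $\Delta^2/\lambda^2=O(d/r)$, a Chernoff bound shows that, with probability at least $0.9$, every stage has at least $\Delta^2/\lambda^2$ lucky steps.

Assume both events, and suppose that a stage starts with $\|e\|\le\Delta$. An accepted direction has $\Psi(v)\ge\lambda$, so $\langle e,v\rangle\ge\lambda$ by Lemma 5. Hence
$$\|e-\lambda v\|^2\le\|e\|^2-\lambda^2,$$
and the error never increases.

In a lucky step with $\|e\|>\Delta/2$, some net point has $\langle e,v\rangle\ge\beta$. By Lemma 5 it has $\Psi(v)\ge3\lambda$, so an update occurs. If the error stayed above $\Delta/2$ throughout the stage, the lucky steps would remove at least $\Delta^2$ from $\|e\|^2$, which is impossible. The stage therefore ends with $\|e\|\le\Delta/2$.

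Induction from $\|e\|\le R$ proves the error bound. The round counts follow from Section 4.1. ∎

### 8.4 The Optimal Error

**Proof of Theorem 1.** For part 1 we may assume $\sigma>0$, and we take $s=\min\{R,c_0\sigma\Gamma\}$. For part 2 we take $C\ge1/c_0$ and $s=R$. In both cases put $\theta=su$. Then $y=\sqrt{s^2+\sigma^2}\,\zeta$ with $\rho=s/\sqrt{s^2+\sigma^2}\le c_0\Gamma$, so Theorem 2 applies.

In the ideal run, $\hat\theta$ is independent of $u$. With probability at least $1/2$ we thus have $\langle\hat\theta,u\rangle\le0$, which implies $\|\hat\theta-\theta\|\ge s$. In the real run this has probability at least $0.45>1/3$. Averaging over $g$ gives a fixed $\theta$ and an attack with at least this failure probability. Hence $\mathcal E(k,T)\ge s$.

For part 3, let $r$ be the larger of $\min\{d,\lfloor k/2\rfloor\}$ and $\min\{d,\lfloor(\log T)/4\rfloor\}$. Use mode (a) in the first case and mode (b) in the second. The hypothesis on $T$ gives $T_0\le(CdL/\varepsilon)^3\le\sqrt T$. In mode (b) we also have $5^r\le\sqrt T$. So $T$ rounds suffice.

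Since $T\ge d$ and $\log T\ge8$, either $r=d$ or
$$m\le k+2\log T\le3r+16r.$$
Thus $\Gamma_r\le5\Gamma$, and Theorem 4 gives the claim. ∎

**Proof of Corollary 1.** For classic failures, apply Theorem 4 in mode (c) with $r=d$ and $L=1$. Then $T_0=O(1)$. For generalized failures, the hypotheses give $m\le2c\varepsilon^2d/b$, so $\Gamma\ge1/\sqrt{2c}$. They also give $q\ge Cd\ge6\log(100dT)$. Part 2 of Theorem 1 applies when $c$ is small enough. ∎

### 8.5 Checksums

**Proof of Theorem 3.** Assume $\sigma>0$ and put $\kappa=\sqrt b/\sigma$. Fix a broadcast. Let $\mathbb P_\theta$ be the law of a batch, and write $Z_j=(AW^\top,y,\Phi,A_j)$. Define
$$D(\theta,\theta')=\inf\ \max_j\Pr(Z_j\ne Z'_j),$$
where the infimum is over couplings of $\mathbb P_\theta$ and $\mathbb P_{\theta'}$. Gluing couplings shows that $D$ is a pseudometric. Pinsker's inequality gives $D(\theta,\theta')\le\kappa\|\theta-\theta'\|$.

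Put $\dot D(\theta,g)=\limsup_{\eta\downarrow0}D(\theta,\theta+\eta g)/\eta$. We claim that, for every $\theta$ and standard Gaussian $g$,
$$\mathbb E_g\dot D(\theta,g)\le C\kappa\sqrt{m'}\,\log(2d/m').\tag{7}$$
This is immediate if $m'=d$, so assume $m'<d$.

*Decomposing the score.* Halve $[d]$ recursively until every part has at most $m'$ elements. The resulting tree has at most $2d$ nodes and $O(\log(2d/m'))$ levels. For a node $S$, let $\mathcal G_S$ be generated by $AW^\top$, $A\theta$, the noise vector $\xi$, the digest $\Phi$, and the columns outside $S$. With $g_S$ equal to $g$ on $S$ and zero elsewhere, put
$$\phi_S=\sigma^{-1}\xi^\top Ag_S,\qquad \bar\phi_S=\mathbb E[\phi_S\mid\mathcal G_S].$$

The quantity $\mathbb E\bar\phi_S^2$ is a quadratic form in $g$ of norm at most $\kappa^2$. To bound its trace, split $(A^\top\xi)_S$ into two orthogonal components.

- The first lies in $V_S\cap\theta^\perp$. Given all generators of $\mathcal G_S$ except $\Phi$, it is $\|\xi\|$ times a standard Gaussian in that space. A standard Gaussian conditioned on an event of probability $p$ has a mean of squared norm at most $2\log(1/p)$. Averaging over the values of $\Phi$ bounds the contribution by $2K\kappa^2$.
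- The second lies in a space of dimension at most $k+1$, and contributes at most $(k+1)\kappa^2$.

For a leaf, $\mathbb E\phi_S^2=\kappa^2\|g_S\|^2$. By (1) and a union bound, the largest $L^2(\mathbb P_\theta)$ norm among all $\bar\phi_S$ and all leaf $\phi_S$ has expectation at most $C\kappa\sqrt{m'}$ over $g$.

Set $h_S=\phi_S-\bar\phi_S$ at a leaf. At a node with children $S',S''$, set $h_S=\bar\phi_{S'}+\bar\phi_{S''}-\bar\phi_S$. The tower property and telescoping give
$$\mathbb E[h_S\mid\mathcal G_S]=0,\qquad \phi_{[d]}=\bar\phi_{[d]}+\sum_Sh_S.$$

*The infinitesimal coupling.* The measures $h_S^-\mathbb P_\theta$ and $h_S^+\mathbb P_\theta$ agree on $\mathcal G_S$. Hence some kernel transports the first to the second while fixing the generators of $\mathcal G_S$. It fixes $Z_j$ for every $j\notin S$.

Given a batch, apply the kernel of node $S$ with probability $\eta h_S^-$. Do nothing if these probabilities sum to more than one. By dominated convergence, the result has density $1+\eta\sum_Sh_S+o(\eta)$ in $L^1(\mathbb P_\theta)$. The density of $\mathbb P_{\theta+\eta g}$ is $1+\eta\phi_{[d]}+o(\eta)$. Finishing with a maximal coupling gives
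$$\dot D(\theta,g)\le\|\bar\phi_{[d]}\|_{L^1}+\max_j\sum_{S\ni j}\|h_S\|_{L^1}.$$
Each $j$ lies in at most one node per level, which proves (7).

*Integration.* Let $\theta,\theta'$ be independent with law $\mathcal N(0,s^2I/d)$, and put $\theta_t=\theta\cos t+\theta'\sin t$. Since $D$ is a Lipschitz pseudometric,
$$D(\theta,\theta')\le\int_0^{\pi/2}\dot D(\theta_t,\dot\theta_t)\,dt.$$
The velocity $\dot\theta_t$ is independent of $\theta_t$ and has the same law. By (7), the function $H(\theta)=\mathbb E_{\theta'}D(\theta,\theta')$ has mean at most $C\kappa s\sqrt{m'/d}\,\log(2d/m')$. Choose
$$s=\min\left\{\frac R{10},\ \frac{c\,\varepsilon\sqrt{d/m'}}{\kappa\log(2d/m')}\right\}.$$
The function $H$ is $\kappa$-Lipschitz. If $m'<d$, then $\log(100T)\le5m'$, and Gaussian concentration gives $\Pr(H(\theta)>\varepsilon/4)\le1/(100T)$. If $m'=d$, then $H(\theta)\le11\kappa s\le\varepsilon/4$ for every broadcast whenever $\|\theta\|\le10s$.

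*The attack.* In the ideal run, replace every batch by a batch from a fresh independent $\theta'$, using a coupling within $\varepsilon/4$ of optimal. Such couplings can be selected measurably by the Jankov–von Neumann theorem. The ideal view is independent of $\theta$.

As in the proof of Theorem 2, the real attacker can follow this run outside three events: $\|\theta\|>10s$, a large value of $H$ in some round, and a budget overflow. Together they have probability at most $0.03$. By Anderson's inequality, the ideal output satisfies
$$\Pr(\|\hat\theta-\theta\|\le s/100)\le\Pr(\|\theta\|\le s/100)\le0.02.$$
Thus, with probability at least $0.95$, both $\|\theta\|\le R$ and the real error exceeds $s/100$. Averaging over $\theta$ completes the proof. ∎
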